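# What Does Patching Miss in a Whole Network? Exact Blind Spaces for Many Sites of Any Width

Claude

*Autonomous unpublished manuscript*

## Abstract

A patching experiment cannot separate two polynomial hypotheses whose difference vanishes on every state it reaches. Suppose that five components feed one another and we patch them two at a time. Which differences stay hidden? Kadu, Kalyanasundaram and Krishnan answered this for two scalar sites patched one at a time. We answer it for any number of sites, any widths, any feed-forward graph and any family of patched sets. For analytic operators at regular clean inputs, and almost all weights, the hidden polynomials are generated by explicit products of coordinates and relations of single operators. We also find the degree at which they first appear on complete graphs. For scalar sites patched $r$ at a time, it is one plus the sum of the $r$ smallest operator degrees. For single-site patching at full width, it is the smallest of the two-site onsets. Finally, we compute the onset of a nondegenerate normalised attention head of dimension $m$ on $T$ tokens. It is $\infty$, $5$, $3$ or $2$ according as $m-T$ is negative, $0$, $1$ or larger. On short prompts, a hidden quadratic exists for every choice of weights.

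## 1 Introduction

Activation patching overwrites some components of a network, called *sites*, and lets the others recompute. Suppose an analyst describes the readout by a cubic polynomial in the outputs of five sites. Is it enough to patch them singly, or must pairs be patched too? The answer depends on whether some nonzero cubic vanishes on all the states reached. Such a polynomial is *blind*, and the least degree of a nonzero blind polynomial is the *onset*.

The operator-slice theorem of Kadu et al. [1, Theorem 1] settles the case of two scalar sites $a$ and $b$. If recomputation traces an irreducible curve $P(a,b)=0$, the polynomials blind to single-site patching are the multiples of $(a-a_0)P$, where $a_0$ is the clean value. The onset is then $1+\deg P$. For more sites, they give a rank bound for polynomial single-site arms and show that affine arms attain it. They leave open whether a full transformer has exactly blind mechanisms.

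**Contributions.** (i) Generators for all blind polynomials, for any graph, widths and design, with algebraic and transcendental operators treated together (Theorem 2(a)). (ii) The exact onset of every design on a complete graph of scalar sites, and the exact rank of $r$-site patching in every degree (Theorem 2(b) and Proposition 3). (iii) The exact single-site onset at full width, however many relations each operator satisfies (Theorem 2(c)). (iv) The onset of a full attention head, and a blind quadratic that is present in trained transformers (Theorem 5). The equalities in (i)–(iii) hold for almost all weights, and one direction of each holds for all weights.

Three scalar sites show what has to be proved. Measure each output $z_j$ from its clean value, and suppose that an unpatched site $j$ obeys an equation $P_j=0$. Then $z_1P_2$, $z_1P_3$ and $z_2P_3$ are blind to single-site patching. For example, $P_3\neq0$ requires site 3 to be patched, and then $z_2=0$.

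This list could mislead in two ways. First, operators may satisfy relations together that neither satisfies alone. If $z_2=\sinh z_1$ and $z_3=\operatorname{arsinh}z_2$, neither has a polynomial relation, yet $z_1(z_3-z_1)$ is blind. Second, leading terms may cancel in a combination of the listed products and so lower the onset.

We exclude the first possibility by expanding at the clean state, where every Taylor coefficient is a polynomial in the weights. A relation at typical weights therefore extends to an identity that is polynomial in the weights. In that identity we can move the input of one operator while everything upstream stays fixed. The second possibility needs separate arguments, based on depth for scalar sites and on a vanishing theorem for wide ones.

**Related work.** Blind spaces and onsets are taken from [1], which builds on the design ideals of Pistone and Wynn [2]. The closest algebra concerns star and matroid configurations [3, 4]. Those papers start from homogeneous equations assumed to meet properly. We borrow their deletion and link recursion, known as basic double linkage, but must first find the equations and prove the required independence. Varying a linear map is the familiar device behind the transversality theorems of Bertini and Kleiman. Our full-width bound adapts Lazarsfeld's argument for branched covers [5]. Linear independence of neurons is studied in [6, 7], and identification of joint effects from single interventions under additivity assumptions in [8, 9]. Brunner et al. [10] showed that comparing sequence length with head dimension governs whether attention weights can be recovered from a head's output. A similar comparison governs the onset here.

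## 2 What a design reaches in a network

Number the sites $1,\dots,k$ in feed-forward order, with $k\ge2$. Site $j$ has output $z_j\in\mathbb R^{n_j}$, measured from its clean value, and parents $\mathrm{pa}(j)\subseteq\{1,\dots,j-1\}$. The graph is *complete* if every earlier site is a parent. An unpatched site without parents stays at $0$. Any other unpatched site computes
$$z_j=\phi_j\bigl(W_jz_{\mathrm{pa}(j)}\bigr).$$
Here $W_j$ is a real matrix with $q_j$ rows. The *operator* $\phi_j$ is real analytic on a ball about $0\in\mathbb R^{q_j}$, with $\phi_j(0)=0$ and $\phi_j\not\equiv0$. Biases and clean inputs are absorbed into $\phi_j$. "Almost every" refers to Lebesgue measure on $W=(W_j)$, with the operators fixed.

Patching a set $S$ forces $z_j=s_j$ for $j\in S$. The vector $s$ ranges over a connected open neighbourhood of $0$ on which the network is defined. By analytic continuation, the choice of neighbourhood does not affect which polynomials vanish. Write $S^+$ for $S$ together with its descendants.

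A *design* $\Delta$ is a family of such sets, and $\Delta^{(r)}$ consists of all sets of size at most $r$. The *blind ideal* $I_\Delta\subseteq\mathbb R[z]$ consists of the polynomials that vanish on every state reached. Its least degree is the onset $d^*(\Delta)$, taken to be $\infty$ for the zero ideal. With $\mathcal P_{\le d}$ the polynomials of degree at most $d$, the *rank* is
$$H_\Delta(d)=\dim\mathcal P_{\le d}-\dim(I_\Delta\cap\mathcal P_{\le d}).$$

**Definition 1 (Relations; regularity).** The *relation ideal* of $\phi_j$ is
$$\mathfrak p_j=\{P\in\mathbb R[x,y]:P(x,\phi_j(x))\equiv0\}.$$
The *operator degree* $\delta_j$ is the least degree of a nonzero relation. The *two-site onset* $\kappa_j$ is the least degree of a nonzero relation with $P(0,y)\equiv0$. Both are $\infty$ if $\mathfrak p_j=0$. The operator is *principal* if $\mathfrak p_j$ is zero or has one generator. It is *regular* if $\mathbb R[x,y]/\mathfrak p_j$, localised at the maximal ideal $(x)$ of $\mathbb R[x]$, is flat over $\mathbb R[x]_{(x)}$.

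Multiplying a relation by a coordinate of $x$ shows that $\delta_j\le\kappa_j\le\delta_j+1$. Every operator with scalar output is principal, because $\mathfrak p_j$ is then a prime of height at most one.

Regularity is mild. It always holds if $\mathfrak p_j=0$. It also holds if $q_j=1$, since torsion-free modules over $\mathbb R[x]$ are then flat. For $\mathfrak p_j=(P)$ it holds when $P(0,y)\not\equiv0$ [11, Corollary to Theorem 22.6], the analogue of the hypothesis in [1] that $P$ is not a multiple of $a-a_0$. For any operator, generic freeness [11, Theorem 24.1] gives regularity at every clean input outside a proper algebraic set.

## 3 The wiring and the separate operators determine what is blind

Two kinds of factor vanish for evident reasons. Let $\mathfrak m_j$ be the ideal generated by the coordinates of $z_j$. It vanishes unless $j\in S^+$. Let $\mathfrak e_j$ be generated by the polynomials $P(W_jz_{\mathrm{pa}(j)},z_j)$ with $P\in\mathfrak p_j$. It vanishes unless $j\in S$. For a site without parents, put $\mathfrak e_j=\mathfrak m_j$ and $\delta_j=1$.

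Call a pair $(A,J)$ of disjoint sets of sites *unreached* if no $S\in\Delta$ has both $A\subseteq S^+$ and $J\subseteq S$. Every unreached pair gives blind products. The main theorem says that these generate everything. All proofs are in the appendix.

**Theorem 2 (Operator-network theorem).** *Let the operators be regular. For almost every $W$ the following hold.*

*(a) For every graph, all widths and every design,*
$$I_\Delta=\sum_{(A,J)\text{ unreached}}\ \prod_{a\in A}\mathfrak m_a\prod_{j\in J}\mathfrak e_j .$$

*(b) If the graph is complete and the operators are principal, then for every design*
$$d^*(\Delta)=\min_{(A,J)\text{ unreached}}\Bigl(|A|+\sum_{j\in J}\delta_j\Bigr).$$
*In particular, if $\delta_{(1)}\le\dots\le\delta_{(k-1)}$ are $\delta_2,\dots,\delta_k$ in increasing order, then*
$$d^*(\Delta^{(r)})=1+\delta_{(1)}+\dots+\delta_{(r)}\qquad(1\le r<k).$$

*(c) If the graph is complete and $q_j\le n_1$ for all $j\ge2$, then, whether or not the operators are principal,*
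$$d^*(\Delta^{(1)})=\min_{j\ge2}\kappa_j .$$

*For every $W$, (a) holds with $\supseteq$, and (b) and (c) hold with $\le$.*

For two scalar sites with $q_2=1$, a nonzero weight only rescales $z_1$, so no nonzero weight is exceptional. The theorem then gives the ideal $(z_1P)$ and the onset $1+\deg P$. This is the operator-slice theorem for analytic operators, which include all the examples in [1].

Those examples have degree $1$ (affine), $4$ (normalisation) and $\infty$ (softmax and gated). On a complete graph of five sites joined by normalisations, patching one, two, three or four at a time therefore has onset $5$, $9$, $13$ or $17$. If no operator has a relation, then on any graph the blind polynomials are spanned by the monomials whose sites lie in no single $S^+$.

The same proof counts the blind polynomials. We use the convention $t^\infty=0$.

**Proposition 3 (Exact rank).** *Under the hypotheses of Theorem 2(b), for almost every $W$,*
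$$(1-t)\sum_{d\ge0}H_{\Delta^{(r)}}(d)\,t^d=1+\sum_{1\le|S|\le r}\frac{1-(1-t)^{n_i}}{(1-t)^{n_i+\dots+n_k}}\prod_{\substack{j>i\\ j\in S}}t^{\delta_j}\prod_{\substack{j>i\\ j\notin S}}(1-t^{\delta_j}),$$
*where $i=\min S$. For every $W$, each rank is at most the value given by this formula. The formula also holds on the chain $1\to2\to\dots\to k$ of scalar sites with univariate polynomial operators of degree at least two.*

Take scalar sites, finite degrees and $r=1$, and put $\eta_i=\prod_{j>i}\delta_j$. For $d\ge\sum_j(\delta_j-1)$ the formula becomes
$$H_{\Delta^{(1)}}(d)=1+\sum_{i=1}^k\eta_i\Bigl(d-\tfrac12\sum_{j>i}(\delta_j-1)\Bigr).$$
For polynomial chains, [1, Proposition 2] gives the upper bound $1+d\sum_i\eta_i$. With four sites, quadratic edges and $d=5$, that bound is $76$, and a finite-field computation reported there gives $59$. Our formula gives $1+28+16+9+5=59$.

**Remark 4 (The hypotheses matter).** The $\sinh$ example of §1 shows that exceptional weights exist. If $z_2=(w_2z_1)^3$ and $z_3=(w_3z_1)^3$, the quadratic $z_1(w_3^3z_2-w_2^3z_3)$ is blind, so (b) and (c) fail on some incomplete graphs. Merging sites 2 and 3 in this example shows that (c) needs its width condition. Finally, (b) needs its hypothesis on relations: the last case of Theorem 5(i) has operator degree $2$ and onset $2$.

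## 4 For an attention head, the prompt length decides the onset

Theorem 2(c) reduces a wide network to its two-site onsets. We now compute that onset for an attention head, keeping its normalisation, its softmax and all its coordinates.

Let $a\in\mathbb R^D$ be the residual stream entering the head at the last of $T$ positions, with clean value $a_0$. Patching the output of the immediately preceding block at that position changes $a$ by the same amount. Let $b\in\mathbb R^m$ be the head's output there. Put
$$\rho=\sqrt{\epsilon+Q(a)},\qquad \hat a=a/\rho,$$
where $\epsilon>0$ and $Q$ is a nonzero positive semidefinite quadratic form. This covers RMSNorm and LayerNorm once gains and centring are absorbed into the matrices. Under causal masking the earlier keys and values are fixed. Without biases,
$$b=\sum_{i<T}p_iv_i+p_TV\hat a,\qquad p=\operatorname{softmax}\bigl(\xi_1^\top\hat a,\dots,\xi_{T-1}^\top\hat a,\ \hat a^\top M\hat a\bigr).$$
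Call the head *nondegenerate* if:

- the $\xi_i$ are linearly independent over $\mathbb Q$, and $V$ is onto;
- $U=\operatorname{span}(v_1,\dots,v_{T-1})$ has dimension $\min(T-1,m)$;
- $Va_0\notin U$ whenever $U\ne\mathbb R^m$.

**Theorem 5 (Onset of an attention head).** *Consider single-site patching of the pair $(a,b)$.*

*(i) For a nondegenerate head, the operator degree and the onset are as follows.*

| Head dimension | $m<T$ | $m=T$ | $m=T+1$ | $m\ge T+2$ |
|---|---|---|---|---|
| Operator degree | $\infty$ | $4$ | $2$ | $2$ |
| Onset | $\infty$ | $5$ | $3$ | $2$ |

*(ii) If $m\ge T+3$, the onset is $2$ for all weights and all clean inputs, even with biases in the normalisation and the projections.*

The case $T=m=1$ gives the normalisation onset $5$ of [1]. The infinite onset of their softmax slice persists at full width exactly when the prompt is longer than the head dimension. Part (ii) applies to trained models. GPT-2 small has $m=64$, so on any prompt of at most $61$ tokens each of its heads has an exactly blind quadratic in $(a,b)$.

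## 5 Consequences for choosing a design

On a complete graph of scalar sites with typical weights, patching $r<k$ sites at a time separates all hypotheses of degree at most $d$ exactly when $\delta_{(1)}+\dots+\delta_{(r)}\ge d$. For the opening question, single patches suffice if and only if no operator has a relation of degree at most two.

**Scope and limitations.** The results concern exact vanishing and do not measure how strongly a visible polynomial is constrained. Trained or tied weights may be exceptional in Theorem 2, and then only its one-sided statements are guaranteed. For non-principal operators with $r\ge2$, and for general graphs, we determine the ideal but give no general formula for its least degree. Theorem 5 uses the whole vectors $a$ and $b$, and a scalar projection may discard its quadratic.

**Conclusion.** At typical weights, connecting analytic operators creates no polynomial relations beyond those generated by the wiring and the operators separately. The blind ideal of a large experiment can therefore be assembled one operator at a time.

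## Appendix: Proofs

### A.1 The weights can be treated as variables

Let $\zeta_S(W,s)$ be the state obtained by patching $S$ with values $s$. Since $\phi_j(0)=0$, this map is analytic near $\{s=0\}$. Composing Taylor series shows that each of its Taylor coefficients in $s$ is a polynomial in $W$.

Let $\mathcal I_S$ be the kernel of
$$\mathbb R[W,z]\to\mathbb R[W][[s]],\qquad z\mapsto\zeta_S .$$
It is prime, and it consists of the $f$ for which $f(W,\zeta_S(W,s))$ vanishes near $(W,s)=(0,0)$. Put $\mathcal I_\Delta=\bigcap_{S\in\Delta}\mathcal I_S$. The empty design has the unit ideal and onset $0$.

**Lemma 6.** *Fix $\Delta$ and $d$. Outside a proper algebraic set of weights, $H_\Delta(d)$ takes its largest value and $I_\Delta\cap\mathcal P_{\le d}$ is spanned by specialisations of elements of $\mathcal I_\Delta$.*

*Proof.* Form a matrix $\mathsf M(W)$ with one column for each monomial in $z$ of degree at most $d$. The column lists the Taylor coefficients in $s$ of that monomial on all the $\zeta_S$ with $S\in\Delta$. The entries lie in $\mathbb R[W]$, and at each real $W$ the kernel is $I_\Delta\cap\mathcal P_{\le d}$.

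No specialisation has rank above the rank over $\mathbb R(W)$, and equality holds off the zeros of one nonzero minor. Choose a basis of the kernel over $\mathbb R(W)$ and clear denominators. Its members lie in $\mathcal I_\Delta$ and stay independent off the zeros of another nonzero minor. Outside both zero sets they specialise to a basis of the kernel. $\square$

The inclusion $\supseteq$ in Theorem 2(a) holds for every $W$, since on each experiment some factor vanishes. By Lemma 6, the other one-sided statements follow from the corresponding almost-everywhere equalities.

### A.2 Theorem 2(a)

By Lemma 6, applied to every $d$, it suffices to prove the formula for $\mathcal I_\Delta$ in $\mathbb R[W,z]$. In this subsection, $\mathfrak m_j$ and $\mathfrak e_j$ are ideals of that ring. We remove the last site. Write
$$y=z_k,\qquad R=\mathbb R[W_{<k},z_{<k}],\qquad E=R[W_k,y],\qquad C=E/\mathfrak e_k .$$
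If $k$ has parents, put $B=\mathbb R[x,y]/\mathfrak p_k$. Then $C=R[W_k]\otimes_{\mathbb R[x]}B$, where $x\mapsto W_kz_{\mathrm{pa}(k)}$.

Let $u$ be a coordinate of $z_{\mathrm{pa}(k)}$, and let $W'$ be the columns of $W_k$ other than the one multiplying $u$. Once $u$ is inverted, we can replace that column by $x$ as a set of polynomial variables. Hence
$$C_u=R_u[W']\otimes_{\mathbb R}B.\tag{1}$$

**Lemma 7.** *$C$ is flat over $R$.*

*Proof.* If $k$ has no parents, then $C=R$. Otherwise we check flatness at each prime $\mathfrak q$ of $R[W_k]$ [11, Theorem 7.1]. If $\mathfrak q$ omits a coordinate $u$ of $z_{\mathrm{pa}(k)}$, use (1), which is free over $R_u$. If $\mathfrak q$ contains all these coordinates, it contracts to $(x)\subset\mathbb R[x]$. Regularity and base change then make $C_{\mathfrak q}$ flat over $R[W_k]_{\mathfrak q}$, and hence over $R$. $\square$

Write $S'=S\setminus\{k\}$, and let $\mathcal I_{S'}\subseteq R$ be its ideal in the network of the first $k-1$ sites.

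**Lemma 8.** *If $k\in S$, then $\mathcal I_S=\mathcal I_{S'}E$. If $k\in S^+\setminus S$, then $\mathcal I_S=\mathcal I_{S'}E+\mathfrak e_k$.*

*Proof.* In the first case $W_k$ and $y$ vary freely, which gives the claim. In the second case the inclusion $\supseteq$ is clear.

We first note that no output $z_j$ with $j\in S^+$ vanishes identically in $(W,s)$. This is clear for $j\in S$. Otherwise, by induction, some parent is nonzero at points arbitrarily near $(0,0)$. Varying $W_j$ at such a point moves the input of $\phi_j$ over an open set, on which $\phi_j\not\equiv0$.

Thus some coordinate $u$ of $z_{\mathrm{pa}(k)}$ is nonzero in the domain $\Lambda=R/\mathcal I_{S'}$. By Lemma 7, $C/\mathcal I_{S'}C$ is flat over $\Lambda$, so $u$ is a nonzerodivisor on it. By (1), it therefore embeds in $\Lambda_u[W']\otimes_{\mathbb R}B$.

Let $f\in\mathcal I_S$ have image $\sum_i\alpha_i\otimes\beta_i$, with the $\beta_i\in B$ linearly independent over $\mathbb R$. Fix small values of $(W_{<k},s,W')$ at which $u\ne0$. The $\alpha_i$ become numbers. As the remaining column of $W_k$ varies, $x$ covers an open set, and on that set
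$$\sum_i\alpha_i\,\beta_i(x,\phi_k(x))=0 .$$
By the definition of $B$ and analytic continuation, the functions $\beta_i(x,\phi_k(x))$ are independent on every nonempty open set. So each $\alpha_i$ vanishes at all the chosen values, and is therefore zero in $\Lambda_u[W']$. Hence $f\in\mathcal I_{S'}E+\mathfrak e_k$. $\square$

Now form three designs on the first $k-1$ sites:
$$\Delta_0=\{S':S\in\Delta\},\quad \Delta_1=\{S':S\in\Delta,\ k\in S^+\},\quad \Delta_2=\{S':S\in\Delta,\ k\in S\}.$$
Their ideals satisfy $\mathcal I_0\subseteq\mathcal I_1\subseteq\mathcal I_2\subseteq R$. We claim that
$$\mathcal I_\Delta=\mathcal I_0E+\mathcal I_1\mathfrak m_k+\mathcal I_2\mathfrak e_k.\tag{2}$$
Each summand vanishes on every experiment, which gives $\supseteq$.

Conversely, let $f\in\mathcal I_\Delta$. By Lemma 8, its image in $C$ lies in $\bigcap_{S'\in\Delta_1}\mathcal I_{S'}C$. Flat extension preserves finite intersections [11, Theorem 7.4], so this intersection is $\mathcal I_1C$. Write $f=g+e$ with $g\in\mathcal I_1E$ and $e\in\mathfrak e_k$.

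The first case of Lemma 8 gives $f\in\mathcal I_2E$. Hence $e\in\mathfrak e_k\cap\mathcal I_2E$, which equals $\mathcal I_2\mathfrak e_k$ because $E/\mathfrak e_k$ is flat over $R$. Put $g_0=g|_{y=0}$. Then $g-g_0\in\mathcal I_1\mathfrak m_k$, so $g_0\in\mathcal I_\Delta$. Since $g_0$ does not involve $y$, its coefficients as a polynomial in $W_k$ lie in $\mathcal I_0$. This proves (2).

Finally, consider a pair $(A,J)$ in the three cases $k\notin A\cup J$, $k\in A$ and $k\in J$. It is unreached for $\Delta$ exactly when deleting $k$ leaves a pair unreached for $\Delta_0$, $\Delta_1$ or $\Delta_2$, respectively. Thus (2) proves (a) by induction from the trivial case $k=0$. $\square$

### A.3 Theorem 2(b) and Proposition 3

Here and in A.4 the weights are real numbers. We choose $W_2,\dots,W_k$ in turn, each outside a null set that may depend on the earlier choices, and so that (a) holds. The conclusions concern ranks of the matrices $\mathsf M(W)$ and so define Borel sets. By Fubini's theorem they hold for almost every $W$.

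Let $\operatorname{top}(I)$ be the ideal spanned by the highest-degree forms of the elements of $I$. Put $G_\Delta=\mathbb R[z]/\operatorname{top}(I_\Delta)$. Its Hilbert series is $h_\Delta=(1-t)\sum_dH_\Delta(d)t^d$, and $d^*(\Delta)$ is the least degree in $\operatorname{top}(I_\Delta)$.

Write $c(\Delta)$ for the minimum in (b), and call a design *active* if it contains a nonempty set. We prove two claims by induction on $k\ge1$: that $d^*(\Delta)=c(\Delta)$, and that $G_\Delta$ has positive depth when $\Delta$ is active.

If $\Delta_0$ is not active, the reached states form the empty set, the origin or an open part of the $z_k$-space. Both claims are then immediate. This covers $k=1$.

Otherwise, use the subscripts $0$ and $2$ for objects attached to $\Delta_0$ and $\Delta_2$, and put $\delta=\delta_k$. Every nonempty $S$ has $k\in S^+$, so $\Delta_1$ differs from $\Delta_0$ at most by the empty set. These two designs have the same unreached pairs. Therefore
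$$I_\Delta=I_0[y]+P\,I_2[y],\qquad c(\Delta)=\min\{c(\Delta_0),\ \delta+c(\Delta_2)\},$$
where $P$ is the generator of $\mathfrak p_k$ evaluated at $(W_kz_{<k},y)$. If $\mathfrak p_k=0$, then $G_\Delta=G_0[y]$ and both claims follow. Assume that $\delta<\infty$.

*The top form of $P$ is a nonzerodivisor.* Let $\Phi(x,y)$ be the top form of the generator of $\mathfrak p_k$. Let $\alpha(x)$ be one of its nonzero coefficients as a polynomial in $y$. Since $G_0$ has positive depth, it has a linear nonzerodivisor $\ell$. If $W_kz_{<k}=\ell v$ for a vector $v$ with $\alpha(v)\neq0$, then $\alpha(W_kz_{<k})=\alpha(v)\ell^{\deg\alpha}$ lies in no associated prime of $G_0$.

Membership in each of these finitely many primes is an algebraic condition on $W_k$. Hence $\alpha(W_kz_{<k})$ is a nonzerodivisor for almost every $W_k$. A polynomial with a coefficient that is a nonzerodivisor is itself one, by McCoy's theorem. So $F=\Phi(W_kz_{<k},y)$ is a nonzerodivisor on $G_0[y]$. In particular $F\ne0$, and it is the top form of $P$.

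*Leading terms cannot cancel.* Put $L_i=\operatorname{top}(I_i)[y]$, which equals $\operatorname{top}(I_i[y])$. Write $f\in I_\Delta$ as $g+Pp$, with $g\in I_0[y]$ and $p\in I_2[y]$. Since $I_0\subseteq I_2$, we may take $p$ of least degree in its class modulo $I_0[y]$. Then either $p=0$ or its top form lies outside $L_0$. In the latter case the top form of $Pp$ also lies outside $L_0$, so it cannot cancel that of $g$. Thus
$$\operatorname{top}(I_\Delta)=L_0+FL_2.\tag{3}$$
So $d^*$ obeys the same recursion as $c$, which proves the first claim.

*The depth stays positive.* Multiplication by $F$ gives an exact sequence
$$0\to G_2[y](-\delta)\to G_\Delta\to G_0[y]/(F)\to0 .$$
For injectivity, suppose that $Fp\in L_0+FL_2$. Then $F(p-p_2)\in L_0$ for some $p_2\in L_2$, so $p-p_2\in L_0\subseteq L_2$. The left term is zero or has depth at least $n_k$. The right term has depth $\operatorname{depth}G_0+n_k-1\ge1$. Hence the middle term has positive depth, which completes the induction.

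For $\Delta^{(r)}$, any pair with $|J\setminus\{1\}|<r$ is reached by $S=J\cup\{1\}$. If $|J|=r$ and $A$ is empty, it is reached by $S=J$. An unreached pair therefore costs at least $1+\delta_{(1)}+\dots+\delta_{(r)}$. Equality holds for $A=\{1\}$ and $J$ the $r$ later sites of least degree. This proves (b).

For Proposition 3, the exact sequence gives
$$h_\Delta=\frac{(1-t^{\delta})h_0+t^{\delta}h_2}{(1-t)^{n_k}},$$
and this also holds for $\delta=\infty$. When $\Delta=\Delta^{(r)}$, the designs $\Delta_0$ and $\Delta_2$ have orders $r$ and $r-1$. The stated formula is correct for $k=1$ and for $r=0$. It also satisfies this recursion: the two constant terms produce $1$ and the term for $S=\{k\}$, while the other terms of $h_0$ and $h_2$ produce the remaining sets without and with $k$.

On a polynomial chain it is still true that every nonempty $S$ has $k\in S^+$. Only the nonzerodivisor step needs a new argument. There $F$ is a nonzero multiple of $z_{k-1}^{\delta}$. By induction using (3), the top ideal of an active design has generators that do not involve its last site. So $z_{k-1}$, and hence $F$, is a nonzerodivisor on $G_0[y]$. $\square$

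### A.4 Theorem 2(c)

We use three standard results over $\mathbb C$, with $Y$ a smooth projective variety.

- *Kawamata–Viehweg* [12, Theorem 4.3.1]: $H^i(\omega_Y\otimes\mathcal L)=0$ for $i>0$ if the line bundle $\mathcal L$ is nef and big.
- *Grauert–Riemenschneider* [12, Theorem 4.3.9]: $R^i\mu_*\omega_Y=0$ for $i>0$ if $\mu$ is surjective and generically finite.
- *Mumford* [12, Theorem 1.8.3]: a coherent sheaf $\mathcal G$ on projective space is globally generated if $H^i(\mathcal G(-i))=0$ for all $i>0$.

Let $X\subseteq\mathbb C^N$ be irreducible of dimension $\nu\ge1$. Let $u=(u_1,\dots,u_\nu)$ be linear forms with no common zero on the part at infinity of its projective closure $\bar X$. They define a finite surjection $\bar X\to\mathbb P^\nu$. Let $\operatorname{tr}:\mathbb C(X)\to\mathbb C(u)$ be the field trace, scaled so that $\operatorname{tr}1=1$. The next lemma is the argument of [5], applied on a resolution of singularities.

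**Lemma 9.** *There are $\theta_i\in\mathbb C(X)$, spanning $\ker\operatorname{tr}$ over $\mathbb C(u)$, with the following property. If $f$ is a polynomial of degree at most $d$, then $\operatorname{tr}f$ is a polynomial of degree at most $d$, and each $\operatorname{tr}(\theta_if)$ is a polynomial of degree at most $d-1$ (so zero if $d=0$).*

*Proof.* Resolve $\bar X$ to obtain $\mu:Y\to\mathbb P^\nu$. Put $du=du_1\wedge\dots\wedge du_\nu$. The trace of forms, $\theta\,\mu^*du\mapsto(\operatorname{tr}\theta)\,du$, splits pullback. So $\mu_*\omega_Y=\omega_{\mathbb P^\nu}\oplus\mathcal F$, where $\mathcal F$ is its kernel.

The two vanishing theorems give $H^i(\mathcal F(l))=0$ for $i,l>0$. Both $H^\nu(\mu_*\omega_Y)=H^\nu(\omega_Y)$ and $H^\nu(\omega_{\mathbb P^\nu})$ have dimension one, so also $H^\nu(\mathcal F)=0$. By Mumford's criterion, $\mathcal F(\nu)$ is globally generated. Regard twists as allowed poles along the hyperplane at infinity, and write generating sections as $\theta_i\,\mu^*du$. The $\theta_i$ span $\ker\operatorname{tr}$.

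The form $f\theta_i\,\mu^*du$ is a section of $(\mu_*\omega_Y)(\nu+d)$. Its trace is a section of $\omega_{\mathbb P^\nu}(\nu+d)$. Since $du$ has a pole of order $\nu+1$, this makes $\operatorname{tr}(\theta_if)$ a polynomial of degree at most $d-1$. The same reasoning applies to $f\mu^*du$, with twist $\nu+d+1$. $\square$

Put $\delta=\min_{j\ge2}\delta_j$, and let $I^{(k)}$ be the blind ideal of the design that patches only site 1. We claim that every $f\in I^{(k)}$ of degree $d\le\delta$ has the form
$$f=\sum_{j\ge2}P_j(W_jz_{<j},z_j),\qquad P_j\in\mathfrak p_j,\quad\deg P_j\le d.\tag{4}$$
We use induction on the number of sites, with $\delta$ fixed. For one site the ideal is zero. By (a), $I^{(k)}=I^{(k-1)}[y]+\mathfrak e_k$.

Let $X$ be the complex zero set of $I^{(k-1)}$. The complexified quotient by this ideal embeds in $\mathbb C[[s]]$, so it is the coordinate ring of $X$, and $X$ is irreducible. Its dimension is $\nu\ge n_1\ge q_k$, because $z_1$ varies freely. The admissible choices of $u$ form a nonempty Zariski-open set. For almost every real $W_k$, the forms $x=W_kz_{<k}$ therefore extend to an admissible $u=(x,x')$.

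Apply the trace coefficientwise in $y$. The maps $f\mapsto\operatorname{tr}f$ and $f\mapsto\operatorname{tr}(\theta_if)$ are $\mathbb C[u,y]$-linear and kill $I^{(k-1)}[y]$. They therefore send $I^{(k)}$ into $\mathfrak p_k\mathbb C[u,y]$. Nonzero elements of this ideal have degree at least $\delta_k$, and those of degree $\delta_k$ do not involve $x'$.

By Lemma 9, $\operatorname{tr}(\theta_if)$ has degree below $d\le\delta_k$, so it is zero. The trace pairing is nondegenerate, so the orthogonal complement of $\ker\operatorname{tr}$ is $\mathbb C(u)$. Hence $f=\operatorname{tr}f$ on $X\times\mathbb C^{n_k}$. Moreover, $\operatorname{tr}f$ has degree at most $d$ and so does not involve $x'$. Taking real parts gives $P_k\in\mathfrak p_k$, of degree at most $d$, with
$$f-P_k(W_kz_{<k},y)\in I^{(k-1)}[y].$$
By induction, $I^{(k-1)}$ has no nonzero element of degree below $\delta$. The difference therefore does not involve $y$, and induction gives (4).

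Now let $f$ be blind to $\Delta^{(1)}$, with $\deg f<\min_j\kappa_j$. Then $\deg f\le\delta$, so (4) applies. Patch site $j\ge2$ alone. Every other summand vanishes and the input of site $j$ is $0$, so $P_j(0,y)\equiv0$. Since $\deg P_j<\kappa_j$, we get $P_j=0$. Thus $f=0$.

Conversely, take a relation $P$ attaining $\kappa_j$. Then $P(W_jz_{<j},z_j)$ vanishes when $j$ is unpatched and when $j$ alone is patched. It is nonzero because almost every $W_j$ is onto. $\square$

### A.5 Theorem 5

The blind polynomials are the relations $P(a,b)$ of the head with $P(a_0,b)\equiv0$. So the onset equals the operator degree or exceeds it by one. It is also at least $2$. Indeed, a blind affine function cannot involve $b$, and it then vanishes because $a$ varies freely.

*The attention weights can be treated as free.* Let $K=\mathbb R(a,\rho)$. This field is closed under partial derivatives. It has degree two over $\mathbb R(a)$, since $\epsilon+Q$ is not a square. Let $\lambda_1,\dots,\lambda_T\in K$ be the scores. A nontrivial integer combination $\sum_{i<T}l_i(\lambda_i-\lambda_T)$ has odd part $(\sum_il_i\xi_i)^\top a/\rho\neq0$, so it is nonconstant.

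It follows that the functions $\exp(\lambda_i-\lambda_T)$, $i<T$, are algebraically independent over $K$. This is a classical special case of [13], and we recall the argument. A dependence among their monomials gives a shortest relation $1+\sum_i\alpha_i\exp(g_i)=0$, with $\alpha_i\in K^\times$ and each $g_i$ a nontrivial combination as above. Partial derivatives give shorter relations, so each $\alpha_i\exp(g_i)$ is constant. Then $g_i$ and $\exp(g_i)$ both lie in $K$. On a general line they are algebraically dependent and $g_i$ is nonconstant, which contradicts the transcendence of the exponential function.

Hence $p_1,\dots,p_{T-1}$ are algebraically independent over $K$. A polynomial is therefore a relation exactly when it vanishes at $b=\sum_{i<T}p_iv_i+p_TV\hat a$ for all $a$ and all real $p$ with $\sum_ip_i=1$.

*The case $m<T$.* The affine hull of $v_1,\dots,v_{T-1},V\hat a$ is $\mathbb R^m$ at $a=0$, and hence for $a$ near $0$. Every relation thus vanishes on an open set and is zero.

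For $m\ge T$, choose linear coordinates $b=(b',\bar b)\in\mathbb R^{T-1}\times\mathbb R^{m-T+1}$ in which the $v_i$ are the first unit vectors. Write $Va=(a',\bar a)$. The coordinates of $\bar a$ are independent linear forms, and their clean value $\bar a_0$ is nonzero. Put
$$\sigma=\sum_ia'_i,\qquad L=1-\sum_ib'_i,\qquad \tau=p_T/\rho .$$
Then
$$\bar b=\tau\bar a,\qquad L=\tau(\rho-\sigma).\tag{5}$$
For $T\ge2$, the quantities $b'_1,\dots,b'_{T-2},L,\bar b$ are affine coordinates for $b$, and $\tau,b'_1,\dots,b'_{T-2}$ are free parameters. For $T=1$ we have $L=1$, $\sigma=0$ and $\tau=1/\rho$.

*The case $m=T$.* Over $K$, (5) parametrises the hyperplane $L\bar a+(\sigma-\rho)\bar b=0$. A relation is divisible by this affine form and by its conjugate under $\rho\mapsto-\rho$, and the two are not proportional. It is therefore divisible in $\mathbb R(a)[b]$ by the relation
$$P=\bar a^2L^2+2\sigma\bar aL\bar b+(\sigma^2-\rho^2)\bar b^2 .$$
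The coefficients $\bar a^2$ and $\sigma^2-\rho^2$ are coprime, since the latter is nonzero at $a=0$. By Gauss's lemma, $P$ generates the relation ideal. It has degree $4$, from its first term if $T\ge2$ and from its last term if $T=1$. Since $\bar a_0\neq0$, we have $P(a_0,b)\not\equiv0$, so the onset is $5$.

*The case $m>T$.* The minors $\bar a_i\bar b_j-\bar a_j\bar b_i$ are relations. We show that they span the relations of degree at most two.

Suppose $T\ge2$. Expand a relation in the free coordinates $b'_1,\dots,b'_{T-2}$, and split each coefficient into parts homogeneous in $(\bar b,L)$. Since $\tau$ is free, each part is a relation.

- A part of degree zero depends on $a$ alone, so it is zero.
- A part of degree one is $\sum_i\alpha_i(a)\bar b_i+\alpha(a)L$, with affine coefficients. Substituting (5) and comparing coefficients of $\rho$ gives $\alpha=0$ and $\sum_i\alpha_i\bar a_i=0$. Hence $\alpha_i=\sum_j\gamma_{ij}\bar a_j$ with $\gamma$ antisymmetric, and the part is a combination of minors.
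- A part of degree two is $g(\bar b)+l(\bar b)L+\beta L^2$, with constant coefficients. Substituting (5) and setting $a=0$ gives $\beta=0$. The coefficient of $\rho$ then gives $l=0$, and so $g=0$.

The minors already have degree two, so the free coordinates cannot occur.

Suppose $T=1$, and write the relation as $f_0(a)+\sum_i\alpha_i(a)\bar b_i+g(\bar b)$, with $g$ a quadratic form. Substituting $\bar b=\bar a/\rho$ gives $\sum_i\alpha_i\bar a_i=0$ and $f_0\rho^2+g(\bar a)=0$. Comparing degrees makes $f_0$ constant, and setting $a=0$ makes it zero. So $g=0$, and again only minors remain.

If $m=T+1$, there is one minor, and it is not blind because $\bar a_0\ne0$. The onset is $3$. If $m\ge T+2$, keep three of the barred coordinates, including one in which $\bar a_0$ is nonzero. Then $\det(\bar a_0,\bar a,\bar b)$ is a nonzero blind quadratic. This proves (i).

*Part (ii).* With biases, the last value is $V\hat a+v_T$ for a fixed vector $v_T$. Since $m\ge T+3$, there is a linear surjection $\pi:\mathbb R^m\to\mathbb R^3$ that kills $v_1,\dots,v_T$. Whatever the attention weights are, recomputation makes $\pi b$ a multiple of $\pi Va$.

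Choose $w\neq0$ with $\pi Va_0\in\mathbb Rw$. The quadratic $\det(w,\pi Va,\pi b)$ vanishes when $b$ recomputes and when $a=a_0$, so it is blind. If it is the zero polynomial, the image of $\pi V$ lies in $\mathbb Rw$. Some nonzero linear form in $b$ then vanishes under recomputation, and its product with a coordinate of $a-a_0$ is a nonzero blind quadratic. In both cases the onset is $2$. $\square$
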